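# A Dimension-Free Guarantee for Exception-Tolerant Abduction under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In exception-tolerant abduction, we use examples to find a $k$-DNF explanation that holds with probability about $\mu$ or more and rarely holds without the condition it is meant to explain. If the best such explanation over $n$ attributes has error $\epsilon$, the algorithm of Zhang, Mathew, and Juba finds one with error $\tilde O(n^{k/2}\epsilon)$. Later work on Red-Blue Set Cover reduces this to $\tilde O(n^{k/3}\epsilon)$.

We show that $n$ can be replaced by a measure of dependence among the attributes that the best explanation uses. Suppose that, on these attributes, the counterexamples are within order-2 Rényi divergence $B$ of a distribution in which earlier attributes change the probability of each later literal by at most a factor $\Lambda$. For fixed $k$, a polynomial-time algorithm then finds a $k$-DNF with error
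$$O\big(\Lambda^k(B+\log\tfrac{2\Lambda}{\mu\epsilon})^k\,\epsilon\big),$$
without knowing $\Lambda$ or $B$. In particular, for independent attributes with arbitrary priors and an arbitrary condition, the error is $O(\epsilon\log^k\frac{2}{\mu\epsilon})$. The algorithm can be combined with the earlier ones so that it retains their guarantees, but we do not improve the exponent for unrestricted distributions. Under the Hypergraph Dense versus Random conjecture, the exponent of $B$ cannot be reduced below $k/2$.

## Introduction

A mechanic who is told that a car will not start thinks of a short list of causes: the tank is empty, or the battery is old and the night was cold. Reasoning of this kind, from a condition to something that would account for it, is called abduction. The mechanic's list is a DNF formula learned from experience, and it has exceptions, since some cars with old batteries do start after cold nights.

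Juba (2016) formulated this task in the style of PAC-learning. We receive random examples over $n$ Boolean attributes, together with a condition $c$. We seek a $k$-DNF that holds with probability at least about $\mu$ and under which $c$ rarely fails. An algorithm is judged by its approximation ratio, the factor by which its error exceeds the error $\epsilon$ of the best explanation.

Juba's algorithm has ratio $O(n^k)$. Zhang, Mathew, and Juba (2017) obtained $\tilde O(n^{k/2})$ by adapting Peleg's (2007) algorithm for Red-Blue Set Cover. The best published general bound that we know is $\tilde O(n^{k/3})$, which follows from the Partial Red-Blue Set Cover algorithm of Chlamtáč, Makarychev, and Vakilian (2023). When the best explanation has only $r$ terms, Juba, Li, and Miller (2018) obtain a ratio of $r$, up to logarithmic factors, by greedy covering.

These guarantees degrade polynomially when a condition has many possible causes, each of them rare. They do so even when the causes are independent, as they are taken to be in diagnostic networks (Shwe et al. 1991).

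In this work we show that a polynomial loss is needed only if the attributes are strongly dependent. Our main theorem (Theorem 4) bounds the ratio in terms of two dependence parameters, with no reference to $n$ or to the number of terms. For fixed $k$ and a fixed tolerance in the plausibility, it gives the following ratios for every condition $c$.

| Distribution of the explanatory attributes | Ratio |
|---|---|
| Independent, with arbitrary priors | $O(\log^k\frac{2}{\mu\epsilon})$ |
| Bayesian or Markov network in which a node's parents or neighbors shift its log-odds by $O(1)$ in total | $O(\log^k\frac{2}{\mu\epsilon})$ |
| Density at most $e^B$ relative to a product distribution | $O((B+\log\frac{2}{\mu\epsilon})^k)$ |
| Arbitrary, then flipped independently at rate $\sigma\le 1/2$ | $O(\sigma^{-k}\log^k\frac{2}{\sigma\mu\epsilon})$ |

The theorem assumes less than the table does. It constrains only the examples on which $c$ fails, and only the attributes that occur in the best explanation. The other examples and attributes may be arbitrary.

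The algorithm is greedy weighted covering, in which each term is charged for all of its exceptions. An exception that satisfies many terms is thus charged many times, and the best explanation may receive an enormous charge. Our main technical step shows that, under weak dependence, every $k$-DNF can be enlarged slightly to one in which almost every counterexample satisfies few terms. The greedy algorithm then competes with the enlarged formula.

This step descends from the DNF sparsification of Gopalan, Meka, and Reingold (2013), who repeatedly replace a quasi-sunflower (Rossman 2014) by its core. They bound the total number of terms under the uniform distribution; see Lovett, Wu, and Zhang (2020) for sharper bounds. No such bound is possible when attributes are rare, so we bound the number of terms satisfied at once. Dinur, Filmus, and Harsha (2019) use a closely related notion of sparsity on the biased cube. For $k=1$ and product distributions, the underlying observation appears in work on agnostic learning of disjunctions (see Feldman and Kothari 2015). Our contribution is a version for unequal priors and dependent attributes, with error small enough to survive a change of measure, and its application to abduction.

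## The Low-Overlap Relaxation Problem

This section concerns a single formula and a reference distribution. Learning enters in the next section.

### Statement of the Low-Overlap Relaxation Problem

A *term* is a set of literals on distinct attributes, read as their conjunction. The empty term is always true. A *$k$-DNF* is a set of terms with at most $k$ literals each, read as their disjunction. The *overlap* $M_g(y)$ of a $k$-DNF $g$ at a point $y$ is the number of its terms that $y$ satisfies.

Let $\Lambda\ge1$. A distribution $P$ on $\{0,1\}^V$ is **$\Lambda$-balanced** if there are an ordering of $V$ and numbers $a_\ell\ge0$ such that
$$a_\ell\le P[\ell\mid\text{values of the earlier attributes}]\le\Lambda a_\ell$$
for every literal $\ell$ and every setting of the earlier attributes that has positive probability. This is a version of the sources of Santha and Vazirani (1986) in which the $a_\ell$ may be arbitrarily small and unequal. Some examples follow.

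- Product distributions are $1$-balanced.
- A mixture of any number of product distributions is $\Lambda$-balanced if each literal's probability varies by at most a factor $\Lambda$ among the components. Each conditional probability is then an average of these probabilities.
- In particular, flipping each attribute of an arbitrary distribution independently with probability $\sigma\in(0,1/2]$ gives a $(1/\sigma)$-balanced distribution.
- A Bayesian network is $e^w$-balanced if each node's log-odds vary by at most $w$ over the settings of its parents. By averaging, the same holds for a Markov network, with neighbors in place of parents.

Averaging also shows that marginals of a $\Lambda$-balanced distribution are $\Lambda$-balanced.

Given a $k$-DNF $h$ and a $\Lambda$-balanced $P$, our problem is to find a $k$-DNF $g$ that is implied by $h$, adds little probability to it, and rarely has large overlap.

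### An algorithm for Low-Overlap Relaxation

Fix an integer $\tau\ge1$ and put $s=4k\tau$. For a set $T$ of literals, let
$$a(T)=\prod_{\ell\in T}a_\ell,\qquad w(T)=a(T)s^{-|T|}.$$
The *load* of a set $I$ of literals in a $k$-DNF $g$ is
$$Z_g(I)=\sum_{T\in g:\,T\supseteq I}w(T\setminus I).$$
Algorithm 1 removes all loads greater than one. It is used only in the analysis.

**Algorithm 1: Collapse**

*Input:* a $k$-DNF $h$, the numbers $a_\ell$, and $\tau$.
*Output:* a $k$-DNF $g$.

1. Let $g$ consist of the inclusion-minimal terms of $h$.
2. If every load is at most $1$, return $g$.
3. Choose a largest $I$ with $Z_g(I)>1$.
4. Delete from $g$ all terms containing $I$, insert $I$, and go to step 2.

**Theorem 1.** *Let $P$ be $\Lambda$-balanced on $\{0,1\}^V$, let $h$ be a $k$-DNF on $V$, and put $d=e^2(\Lambda s)^k$. Algorithm 1 returns a $k$-DNF $g$ on $V$ such that*

1. *$h$ implies $g$;*
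2. *$P[g\wedge\neg h]\le(3\Lambda s)^ke^{-\tau}$;*
3. *$\mathbb E_P[M_g^2\,\mathbf 1\{M_g>d\}]\le d^2e^{-4\tau}$.*

To handle the dependence in $P$, we generate $y\sim P$ from independent uniform variables $U_i\in[0,1)$. Proceeding in order, set $y_i=1$ exactly when $U_i<P[x_i\mid y_1,\dots,y_{i-1}]$.

Call the literal $x_i$ *forced* if $U_i<a_{x_i}$, and call $\neg x_i$ forced if $U_i\ge1-a_{\neg x_i}$. Define *possible* literals in the same way, with $\Lambda a_\ell$ in place of $a_\ell$. Every forced literal is true, and every true literal is possible. A literal $\ell$ is forced with probability $a_\ell$ and possible with probability at most $\Lambda a_\ell$. These events are independent across attributes.

The next lemma is a weighted form of Rossman's quasi-sunflower argument.

**Lemma 2.** *Let $\mathcal G$ be a set of nonempty terms of size at most $k$ with $Z_{\mathcal G}(\emptyset)\ge1$ and $Z_{\mathcal G}(J)\le1$ for all nonempty $J$. The probability that no term of $\mathcal G$ has all its literals forced is at most $e^{-\tau}$.*

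We use the following standard inequality.

**Theorem 3** (Janson's inequality; Alon and Spencer 2016, Theorem 8.1.1). *Let $R$ be a random subset of a finite set, with elements included independently, and let $\mathcal H$ be a family of subsets. Put $\nu=\sum_{T\in\mathcal H}\Pr[T\subseteq R]$. Let $\Delta$ be the sum of $\Pr[T\cup T'\subseteq R]$ over ordered pairs of distinct, intersecting members of $\mathcal H$. Then $R$ contains no member of $\mathcal H$ with probability at most $e^{-\nu+\Delta/2}$.*

**Proof of Lemma 2:** The two literals of an attribute are never forced together. We first show that making them independent, with the same probabilities, can only increase the probability of failure.

Make this change for one attribute at a time, conditioning on the literals of all other attributes. If some term is already complete, failure is impossible both before and after the change. Otherwise, since no term contains both literals of the attribute, there is a subset $L$ of these two literals such that failure means that no literal of $L$ is forced. Its probability changes from $1-\sum_{\ell\in L}a_\ell$ to $\prod_{\ell\in L}(1-a_\ell)$, which is no smaller. We may therefore assume that all literals are forced independently.

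Let $W=Z_{\mathcal G}(\emptyset)$ and $\theta=s/(2k)$. Form $\mathcal H$ by keeping each $T\in\mathcal G$ independently with probability $\theta s^{-|T|}\le1$. Then $\mathbb E\nu=\theta W$. Grouping pairs by their intersection $J$ gives
$$\mathbb E\Delta\le\theta^2\sum_{T\in\mathcal G}w(T)\sum_{\emptyset\ne J\subseteq T}s^{-|J|}Z_{\mathcal G}(J)\le\theta^2W\big((1+1/s)^k-1\big)\le\theta W.$$
The last step uses $(1+1/s)^k-1\le2k/s$, which holds for $s\ge k$. Some choice of $\mathcal H$ therefore has $\nu-\Delta/2\ge\theta W/2\ge\tau$. Apply Theorem 3 to this choice. ∎

**Proof of Theorem 1:** *Termination and part 1.* We claim that no term of $g$ ever contains another. This holds initially. While it holds, every term of $g$ has load exactly $1$, so the set $I$ chosen in step 3 is not in $g$. Each summand of $Z_g(I)$ is at most $1$, so $I$ is strictly contained in at least two terms of $g$. Hence $I$ is a term, $|I|<k$, and $I$ contains no term of $g$. Step 4 thus preserves the claim and reduces the number of terms. It can only enlarge the set of satisfying assignments.

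*Part 2.* For a term $I$, consider the literals of $I$ together with all forced literals on attributes outside $I$. Let $F_I$ be the event that this set contains no term of $h$. This event depends only on the $U_i$ for attributes outside $I$. If $y$ satisfies $I$ but not $h$, then $F_I$ occurs.

We show that every term $I$ ever placed in $g$ satisfies
$$\Pr[F_I]\le e^{-\tau}(3s)^{k-|I|}.\tag{1}$$
For terms of $h$ the probability is zero.

Suppose that $I$ is chosen in step 3. Since each summand of $Z_g(I)$ is at most $1$, we can select a family $\mathcal T$ of current terms containing $I$ with
$$1\le\sum_{T\in\mathcal T}w(T\setminus I)\le2.$$
By the maximality of $I$, the family $\{T\setminus I:T\in\mathcal T\}$ satisfies the hypotheses of Lemma 2.

If $F_I$ occurs and all of $T\setminus I$ is forced, then $F_T$ occurs. Moreover, $F_T$ is independent of the event that $T\setminus I$ is forced. By Lemma 2 and induction,
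$$\Pr[F_I]\le e^{-\tau}+\sum_{T\in\mathcal T}a(T\setminus I)\,e^{-\tau}(3s)^{k-|T|}.$$
The sum equals
$$e^{-\tau}(3s)^{k-|I|}\sum_{T\in\mathcal T}3^{-|T\setminus I|}w(T\setminus I)\le\tfrac23e^{-\tau}(3s)^{k-|I|}.$$
As $(3s)^{k-|I|}\ge3$, this proves (1).

Now let $g$ be the output. If $y$ satisfies $g$ but not $h$, then for some $I\in g$ all literals of $I$ are possible and $F_I$ occurs. These two events are independent, so
$$P[g\wedge\neg h]\le\sum_{I\in g}\Lambda^{|I|}a(I)\,e^{-\tau}(3s)^{k-|I|}\le(3\Lambda s)^ke^{-\tau}Z_g(\emptyset).$$
Part 2 follows because $Z_g(\emptyset)\le1$.

*Part 3.* We bound a high moment, as Janson, Oleszkiewicz, and Ruciński (2004) do for subgraph counts. The probability that all literals of a set $L$ are true is at most $b(L)=\Lambda^{|L|}a(L)$. If $|L|\le s$, grouping the terms $T$ by $J=T\cap L$ gives
$$\sum_{T\in g}b(T\setminus L)\le\sum_{J\subseteq L}(\Lambda s)^{k-|J|}Z_g(J)\le(\Lambda s)^k\Big(1+\frac1{\Lambda s}\Big)^{|L|}\le\frac de.$$

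Put $t=4\tau$. Any $t$ terms contain at most $kt=s$ literals. Summing over one term at a time, starting from the last, we obtain
$$\mathbb E_P[M_g^t]\le\sum_{T_1,\dots,T_t\in g}b(T_1\cup\dots\cup T_t)\le(d/e)^t.$$
Finally, $M_g^2\mathbf 1\{M_g>d\}\le d^{2-t}M_g^t$, which gives part 3. ∎

## Using Low-Overlap Relaxations for Exception-Tolerant Abduction

### Learning $k$-DNF explanations with exceptions

We use the model of Juba (2016) and Zhang, Mathew, and Juba (2017). We are given a query formula $c$, a nonempty set $A$ of attributes allowed in explanations, and $m$ independent examples from an unknown distribution $D$ on $\{0,1\}^n$. The query may use attributes outside $A$. A *counterexample* is an example with $c(x)=0$.

For a formula $f$, write
$$p(f)=\Pr[f(x)=1],\qquad q(f)=\Pr[f(x)=1\wedge c(x)=0].$$
Let $\hat p(f)$ and $\hat q(f)$ be the corresponding fractions of the sample. The *plausibility* of $f$ is $p(f)$, and its *error* is $q(f)/p(f)$.

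Suppose that some $k$-DNF on $A$ has plausibility at least $\mu$ and error at most $\epsilon$. Given a tolerance $\gamma\in(0,1/3]$, we must find, with probability $1-\delta$, a $k$-DNF on $A$ with plausibility at least $(1-\gamma)\mu$ and error at most $\alpha\epsilon$. The factor $\alpha$ is the approximation ratio. We write $N\le(2n+1)^k$ for the number of terms of size at most $k$ on $A$.

For $V\subseteq A$ and $y\in\{0,1\}^V$, let $Q(y)=\Pr[x_V=y\wedge c(x)=0]$. For $B\ge0$, we say that the counterexamples are **$(\Lambda,B)$-dependent on $V$** if some $\Lambda$-balanced $P$ on $\{0,1\}^V$ satisfies
$$\sum_y\frac{Q(y)^2}{P(y)}\le e^B,\tag{2}$$
where $Q$ must vanish wherever $P$ does.

Condition (2) holds if the distribution of $x_V$ given $c(x)=0$ has order-2 Rényi divergence at most $B$ from $P$. It also holds if $Q\le e^BP$ pointwise. In particular, if $x_V$ itself is $\Lambda$-balanced, then (2) holds with $B=0$ for every query.

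Our learner consists of the next two algorithms. Put $\eta=\gamma/5$.

**Algorithm 2: Greedy Cover($H$)**

*Input:* the sample and an integer $1\le H\le m$.
*Output:* a $k$-DNF $f$ satisfied by at least $(1-\eta)H$ examples.

1. Let $f$ have no terms.
2. Put $u=H-m\hat p(f)$. If $u\le\eta H$, return $f$.
3. For each of the $N$ terms $T$, let $\mathrm{new}(T)$ count the examples that satisfy $T$ but not $f$.
4. Among terms with $\mathrm{new}(T)>0$, add to $f$ one that minimizes $\hat q(T)/\min\{\mathrm{new}(T),u\}$. Go to step 2.

Step 4 is always possible, since the empty term is available.

**Algorithm 3: Abduce**

*Input:* the sample, $\mu$, and $\gamma$.
*Output:* a $k$-DNF explanation.

1. Run Greedy Cover($H$) for every integer $H$ with $(1-2\eta)\mu m\le H\le m$.
2. Return the candidate $f$ with the smallest value of $\hat q(f)/\hat p(f)$.

### Analysis of Greedy Covering for Learning Abduction

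We can now state our main theorem.

**Theorem 4.** *Let $\mu,\epsilon\in(0,1]$ and $\delta\in(0,1)$. Let $h$ be a $k$-DNF on $V\subseteq A$ with plausibility at least $\mu$ and error at most $\epsilon$, and suppose that the counterexamples are $(\Lambda,B)$-dependent on $V$. Given*
$$m\ge\frac{25N\ln(8/\delta)}{\gamma^2\mu\epsilon}$$
*examples, Algorithm 3 runs in time polynomial in $m$, $n$, and $N$. With probability at least $1-\delta$, it returns a $k$-DNF on $A$ with plausibility at least $(1-\gamma)\mu$ and error at most $\alpha\epsilon$, where*
$$\alpha=52\Big(1+\ln\frac5\gamma\Big)(4k\Lambda\tau)^k,\qquad\tau=\Big\lceil2B+4\ln\frac1{\mu\epsilon}+2k\ln(24k^2\Lambda)\Big\rceil.$$

For fixed $k$ and $\gamma$, this is $\alpha=O(\Lambda^k(B+\log\frac{2\Lambda}{\mu\epsilon})^k)$. The algorithm is not given $V$, $P$, $\Lambda$, or $B$. Its sample size is within an $O(\log(2/\delta))$ factor of that of Zhang, Mathew, and Juba.

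The proof needs two lemmas. The first is the usual analysis of greedy partial covering (cf. Slavík 1997), and is proved in the appendix.

**Lemma 5.** *If a $k$-DNF $g$ on $A$ is satisfied by at least $H$ examples, then Greedy Cover($H$) returns $f$ with*
$$\hat q(f)\le\Big(1+\ln\frac1\eta\Big)\sum_{T\in g}\hat q(T).$$

The second relates the sample to the distribution.

**Lemma 6.** *Fix a $k$-DNF $g$ on $A$, and let $m$ be as in Theorem 4. With probability at least $1-\delta$, every $k$-DNF $f$ on $A$ satisfies*
$$|\hat p(f)-p(f)|\le\eta p(f)+\eta\mu\epsilon,\qquad|\hat q(f)-q(f)|\le\eta q(f)+\eta\mu\epsilon,$$
*and in addition*
$$\sum_{T\in g}\hat q(T)\le(1+\eta)\sum_{T\in g}q(T)+\eta\mu\epsilon.$$

We use the Chernoff bound in the following form.

**Theorem 7** (Chernoff bound). *Let $\hat z$ be the average of $m$ independent copies of a variable $X\in[0,1]$ with mean $z$. For $\eta\in(0,1]$ and $\lambda>0$, each of $\hat z-z$ and $z-\hat z$ exceeds $\eta z+\lambda/(\eta m)$ with probability at most $e^{-\lambda}$.*

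This is Markov's inequality applied with $\mathbb E e^{\theta X}\le e^{z(\theta+\theta^2)}$ for $\theta=\pm\eta$.

**Proof of Lemma 6:** Take $\lambda=N\ln(8/\delta)$, so that $\lambda/(\eta m)\le\eta\mu\epsilon$. There are $2^N$ formulas and four one-sided bounds for each. Since $N\ge2$, the probability that any of them fails is at most $4\cdot2^N(\delta/8)^N\le\delta/4$.

For the last inequality, apply Theorem 7 to $X=M_g(x)\mathbf 1\{c(x)=0\}/N$ with $\lambda=\ln(8/\delta)$, and multiply by $N$. This adds $\delta/8$ to the failure probability. ∎

**Proof of Theorem 4:** The running time is clear from the algorithms. Let $P$ satisfy (2), and let $s$, $d$, and $g$ be given by Theorem 1 for $h$ and the stated $\tau$. They do not depend on the sample.

*The charge of $g$.* Since $\ln(\tau/(2k))\le\tau/(2k)$,
$$k\ln(3\Lambda s)=k\ln(24k^2\Lambda)+k\ln\frac{\tau}{2k}\le k\ln(24k^2\Lambda)+\frac\tau2.$$
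Our choice of $\tau$ therefore gives
$$e^B(3\Lambda s)^ke^{-\tau}\le(\mu\epsilon)^2.\tag{3}$$

By (2) and the Cauchy–Schwarz inequality, every $\phi\ge0$ satisfies
$$\sum_yQ(y)\phi(y)\le\big(e^B\,\mathbb E_P[\phi^2]\big)^{1/2}.$$
Apply this to the indicator of $g\wedge\neg h$ and to $M_g\mathbf 1\{M_g>d\}$. Theorem 1 and (3) yield
$$q(g)\le q(h)+\mu\epsilon,\qquad\sum_yQ(y)M_g(y)\mathbf 1\{M_g(y)>d\}\le d\mu\epsilon.$$
As $q(h)\le\epsilon p(h)$ and $\mu\le p(h)$, it follows that
$$\sum_{T\in g}q(T)=\sum_yQ(y)M_g(y)\le d\,q(g)+d\mu\epsilon\le3d\epsilon\,p(h).\tag{4}$$

*A good candidate.* Assume the conclusions of Lemma 6, and recall that $\eta\le1/15$. By (4), $\sum_{T\in g}\hat q(T)\le4d\epsilon\,p(h)$.

The integer $H=m\hat p(h)$ is at least $(1-2\eta)p(h)m$, so Algorithm 3 tries it. Since $h$ implies $g$, at least $H$ examples satisfy $g$. The resulting candidate has empirical plausibility at least $(1-3\eta)p(h)\ge\frac45p(h)$. By Lemma 5, its empirical error is at most $5d(1+\ln\frac1\eta)\epsilon$. The same bound then holds for the output $f$.

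*The output on $D$.* Every candidate has $\hat p(f)\ge(1-3\eta)\mu$. Hence
$$p(f)\ge\frac{\hat p(f)-\eta\mu}{1+\eta}\ge(1-5\eta)\mu=(1-\gamma)\mu.$$
We also have $\eta\mu\le\hat p(f)/12$, so
$$\frac{q(f)}{p(f)}\le\frac{1+\eta}{1-\eta}\cdot\frac{\hat q(f)+\eta\mu\epsilon}{\hat p(f)-\eta\mu}\le\frac54\Big(\frac{\hat q(f)}{\hat p(f)}+\frac\epsilon{12}\Big).\tag{5}$$
This is at most $7d(1+\ln\frac5\gamma)\epsilon$. Substituting $d=e^2(4k\Lambda\tau)^k$ and using $7e^2<52$ completes the proof. ∎

The assumption need not hold for all of $h$ at once. Suppose that $h=h_1\vee\dots\vee h_r$, and that the counterexamples are $(\Lambda,B)$-dependent on the attributes of each $h_i$ separately. Relaxing each $h_i$ and taking the union multiplies the bound in (4) by $r$. Algorithm 3 then has ratio $r\alpha$, however the pieces depend on one another.

We can also retain the earlier worst-case guarantees. Following Zhang, Mathew, and Juba, create a blue element for each example, a red element for each counterexample, and a set for each term. Consider the problem of covering at least $H$ blue elements and as few red elements as possible. Chlamtáč, Makarychev, and Vakilian (2023, Theorem 1.3 and Appendix A) approximate it in polynomial time within $\alpha_0=\tilde O(N^{1/3})$, where $\tilde O$ hides factors polylogarithmic in $m$.

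**Corollary 8.** *Suppose that Algorithm 3 also includes such an $\alpha_0$-approximate cover as a candidate for each $H$. Then Theorem 4 still holds. Moreover, its conclusion holds with ratio $2\alpha_0$ without any assumption on dependence.*

**Proof:** The new candidates also satisfy $\hat p(f)\ge(1-3\eta)\mu$, so the proof above is unaffected. Lemma 6 gives $\hat q(h)\le(1+2\eta)\epsilon p(h)$ and $\hat p(h)\ge(1-2\eta)p(h)$. The new candidate for $H=m\hat p(h)$ thus has empirical error at most $\frac{17}{13}\alpha_0\epsilon$. Now apply (5). ∎

### A toy example

Suppose that we want to explain why a machine stops. It runs hot with probability $1/10$. Each of its $b$ bearings is worn with probability $1/2$, and each of its $b$ fuses is blown with probability $1/(10b)$. These attributes are independent. Let
$$h=\bigvee_{i=1}^b(\mathit{hot}\wedge\mathit{worn}_i)\ \vee\ \bigvee_{i=1}^b\mathit{blown}_i,$$
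and suppose that whenever $h$ holds, the machine independently keeps running with probability $\epsilon$.

The total charge of $h$ is $\epsilon(b/20+1/10)$. It grows with $b$ because an exception in a hot machine is counted once for every worn bearing.

When $b>2s$, the term $\mathit{hot}$ has load $b/(2s)>1$, and Algorithm 1 returns $g=\mathit{hot}\vee\bigvee_i\mathit{blown}_i$. This adds probability at most $2^{-b}/10$ and lowers the charge to at most $\epsilon/5+2^{-b}/10$. The formula still has $b+1$ terms, but they are rarely true together.

## Limits on Further Improvement

We now give evidence that some dependence parameter must appear in the ratio, with an exponent linear in $k$. We assume the following case of the Hypergraph Dense versus Random conjecture (Chlamtáč, Dinitz, and Makarychev 2017, Conjecture 1.5), stated for randomized algorithms.

**Conjecture.** *Fix $r\ge3$ and $\zeta\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes, with probability $1-o(1)$, between the following $r$-uniform hypergraphs on $v$ vertices:*

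- *Random: each edge is present independently with probability $v^{2-r}$.*
- *Dense: an arbitrary hypergraph in which some $\lceil\sqrt v\rceil$ vertices span at least $v^{1-\zeta}$ edges.*

**Theorem 9.** *Assume the conjecture. Fix $k\ge1$, $\xi\in(0,1/4)$, and $\gamma=\delta=1/3$. No algorithm that runs in time polynomial in $n$, $1/\mu$, and $1/\epsilon$ and outputs a $k$-DNF has ratio $O((B+\log\frac2{\mu\epsilon})^{k/2-\xi})$ on all instances whose counterexamples are $(1,B)$-dependent on $A$. Nor does any such algorithm have ratio $O(n^{k/4-\xi})$ on all instances.*

The reduction is a $k$-fold product. Its random coloring follows the reduction from Minimum Union to Red-Blue Set Cover of Chlamtáč, Makarychev, and Vakilian.

**Proof:** Put $\zeta=\xi/(2k)$, $r=\lceil4/\zeta\rceil$, $K=\lfloor v^{1-\zeta}\rfloor$, and $b=2v^{1+\zeta}$. Give each edge an independent uniform color from $\{1,\dots,K\}$. If some vertex or color has more than $b$ edges, answer "dense." By the Chernoff bound, this happens with probability $o(1)$ in the random case.

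Otherwise, let $A$ consist of $k$ blocks, each with one attribute per edge. The query is one further attribute. The distribution $D$ is an equal mixture of three kinds of examples.

1. Choose $k$ independent uniform colors. In block $i$, set exactly the edges of the $i$th color to true. Set $c=1$.
2. Do the same, then set a uniformly chosen block entirely to false. Set $c=0$.
3. Choose $k$ independent uniform vertices. In block $i$, set exactly the edges containing the $i$th vertex to true. Set $c=0$.

We have $|A|\le kvb$, and each example has at most $kb$ true attributes in $A$. Under the product distribution with all priors $1/v$, each such assignment has probability at least $e^{-B}$, where $B=kb(\ln v+2)$. So (2) holds with $\Lambda=1$.

*The dense case.* Take $K$ edges within the $\lceil\sqrt v\rceil$ vertices. With probability $1-o(1)$, they receive at least $K/2$ colors. Consider the $k$-DNF whose terms choose one of these edges from each block. Its plausibility is at least $\mu=2^{-k}/3$. It accepts no example of the second kind and at most a $(2/\sqrt v)^k$ fraction of the third. Its error is thus at most $\epsilon=4^kv^{-k/2}$.

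*The random case.* The probability that, for some $1\le j\le K$, some $j$ vertices span at least $j$ edges is at most
$$\sum_{j=1}^K v^j(j^rv^{2-r})^j\le\sum_{j\ge1}v^{-j}=o(1).$$
We may therefore assume that every set $F$ of edges touches at least $\min\{|F|,K\}$ vertices. In particular, $F$ has at least as many vertices as colors.

Let $f$ be any $k$-DNF, and let $\pi_1,\pi_2,\pi_3$ be its acceptance probabilities on the three kinds of examples. Suppose that a term has no positive literal in some block. If it accepts an example of the first kind, it still accepts after that block is set to false. Such terms together contribute at most $k\pi_2$ to $\pi_1$.

Each remaining term is a tuple $(e_1,\dots,e_k)$ of edges. For $0\le j\le k$, let $C_j$ count the tuples $(z_1,\dots,z_k)$ such that, for one of these terms, $z_i$ is a vertex of $e_i$ for $i\le j$ and the color of $e_i$ for $i>j$.

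For $j\ge1$, fix all coordinates other than the $j$th, and let $F$ be the set of edges $e_j$ in terms compatible with them. This choice contributes the number of vertices of $F$ to $C_j$, and the number of colors of $F$ to $C_{j-1}$. Hence $C_0\le\dots\le C_k\le\pi_3v^k$, and
$$\pi_1\le k\pi_2+(v/K)^k\pi_3.$$
Every $f$ of positive plausibility therefore has error at least
$$\frac1{1+k(v/K)^k}=\Omega(v^{-\xi/2}).$$

*Distinguishing the cases.* In the dense case, either of the stated ratios would give error at most $v^{-3\xi/4+o(1)}$ with probability at least $2/3$. Since $D$ has polynomial support, we can compute the error of an output exactly. Running the algorithm $v$ times would then distinguish the two cases. ∎

## Conclusions and Open Problems

When the counterexamples are weakly dependent on the attributes of the best explanation, $k$-DNF abduction has an approximation ratio that depends on neither the number of attributes nor the number of terms. For fixed $k$ and independent attributes, the ratio is polylogarithmic in $1/(\mu\epsilon)$. The new bound improves on $\tilde O(n^{k/3})$ whenever $\Lambda(B+\log\frac{2\Lambda}{\mu\epsilon})=o(n^{1/3})$.

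For unrestricted distributions we have not improved the exponent, and Theorem 9 leaves open whether $n^{k/4+o(1)}$ is attainable. Under the same conjecture, the best exponent of $B$ lies between $k/2$ and $k$. Finally, condition (2) is sensitive to a small mass of highly atypical counterexamples. It would be useful to know what can be guaranteed if it holds only after such a mass is discarded.

## Appendix: Analysis of Greedy Covering

**Proof of Lemma 5:** Let $C=\sum_{T\in g}\hat q(T)$. Suppose that Algorithm 2 chooses $T_1,\dots,T_t$, and let $u_i$ be the value of $u$ just before $T_i$ is chosen. Then $u_1=H$ and $u_t>\eta H$.

At step $i$, exactly $H-u_i$ examples are covered, so at least $u_i$ uncovered examples satisfy $g$. Thus $\sum_{T\in g}\min\{\mathrm{new}(T),u_i\}\ge u_i$. By averaging and the greedy choice,
$$\hat q(T_i)\le C\,\frac{\min\{\mathrm{new}(T_i),u_i\}}{u_i}.$$
For $i=t$ this is at most $C$. For $i<t$ it equals $C(u_i-u_{i+1})/u_i$, which is at most $C\ln(u_i/u_{i+1})$. Therefore
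$$\hat q(f)\le\sum_{i=1}^t\hat q(T_i)\le C\Big(1+\ln\frac{u_1}{u_t}\Big)\le C\Big(1+\ln\frac1\eta\Big).\qquad∎$$
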